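# Uniqueness of Low Rank Matrix Completion and the Overlap Graph of Bicliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a low rank matrix is determined by fully observed submatrices (bicliques), with no genericity assumption. We show that the graphs recording which bicliques overlap fall into exactly three types. If the graph has no cycle of length at least four, local uniqueness implies global uniqueness, and an explicit criterion decides uniqueness in polynomial time. This covers all staircases and every arrangement of three bicliques. For every other connected graph, every positive integer occurs as the number of completions, and global uniqueness is coNP-hard. When the bicliques have the target rank, local uniqueness remains decidable in polynomial time if the graph has no $\mathsf C_5$, $\mathsf K_4$ or $\mathsf K_{2,3}$ minor. If it has such a minor, every nonempty real algebraic set occurs as the set of completions.

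**Keywords:** Low-rank matrix completion, unique recovery, biclique, graph minor, four subspace problem

**AMS subject classifications:** 15A83, 05C83, 16G20, 68Q17

## 1 Introduction

In low rank matrix completion one knows some entries of a matrix and a bound on its rank, and wants the other entries. The known entries often come in rectangles, for instance when several sources each measure their own rows and columns. Such rectangles are also the input of facial reduction algorithms [9]. It is natural to ask how far uniqueness can be decided by linear algebra on these rectangles. We answer this question for every graph in which they can overlap.

### 1.1 Model on completion from bicliques

Fix a target rank $r\ge1$. The sampled positions of a real $m\times n$ matrix form a union $\hat E$ of nonempty *bicliques* $\alpha_a=R_a\times C_a$, which together meet every row and every column. We write $z$ for the sampled data and $z[\alpha_a]$ for the sampled submatrices. The *completions* are the elements of
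$$
\mathcal S=\{Z\in\mathbb R^{m\times n}:\ \mathcal P_{\hat E}(Z)=z,\ \operatorname{rank}Z\le r\}.
$$

A completion $Z$ is *globally unique* if $\mathcal S=\{Z\}$, and *locally unique* if it is isolated in $\mathcal S$. It is *flexible* if there is a nonconstant matrix $Z(t)$ of rational functions with $Z(0)=Z$ and $Z(t)\in\mathcal S$ for all small $t$. In complexity statements the data are rational, and $r$ and the bicliques are part of the input.

The *overlap graph* $\Gamma$ has one vertex for each biclique. Two vertices are adjacent if their bicliques share a row or a column. We assume that $\Gamma$ is connected, since otherwise every completion is flexible by Lemma 2.1 below. We say that $\Gamma$ has

- **type I** if it has no cycle of length at least four;
- **type II** if it has such a cycle, but no $\mathsf C_5$, $\mathsf K_4$ or $\mathsf K_{2,3}$ minor;
- **type III** if it has one of these three minors.

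In type I the biconnected components are edges and triangles. In type II they are edges, triangles, and four-cycles with at most one chord. Indeed, a graph with no $\mathsf K_4$ or $\mathsf K_{2,3}$ minor is outerplanar [1], and a 2-connected outerplanar graph is Hamiltonian.

### 1.2 Unique recovery and related work

For generic matrices, uniqueness has been studied through rigidity theory and algebraic geometry [10, 12, 13, 15, 21, 22]. Király and Tomioka [13] give a $4\times4$ pattern with two completions of rank two. For a given matrix, Shapiro, Xie and Zhang [19] give a tangent space condition that is sufficient for local uniqueness. Minimal ranks for triangular and banded patterns with arbitrary data are treated in [2, 24].

The closest work is that of Wang [23], who considers bicliques arranged in a staircase. There the completion is unique exactly when all corner submatrices have rank $r$, and otherwise there are infinitely many completions. Wang also shows that the corner condition is not necessary for two bicliques that overlap arbitrarily. If one removes from each segment of a staircase the corner it shares with its predecessor, the overlap graph becomes a path.

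Completion is NP-hard, and even complete for the existential theory of the reals, when the number of bicliques is unbounded [8, 14, 20]. Our hardness results hold for each fixed overlap graph outside type I. In particular they hold for four bicliques.

The table summarizes the classification, which is stated in Theorem 5.3.

| Type | Set of completions | Local uniqueness | Global uniqueness |
|---|---|---|---|
| I | one point, or all points flexible | polynomial time | polynomial time |
| II | any positive finite size occurs; each point is isolated or flexible | polynomial time | coNP-hard |
| III | any nonempty real algebraic set | coNP-hard | $\forall\mathbb R$-complete |

The positive statements for type II assume that each biclique has rank $r$. Those for type I assume nothing about the data.

The three types mirror the classical behaviour of systems of three, four and five subspaces [4, 7]. The encoding of equations in Lemma 5.1 adapts the idea behind Reineke's theorem that every projective variety is a quiver Grassmannian [16]; see also [17].

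## 2 Matrix completion from three bicliques

We begin with necessary conditions that hold for all patterns. A matrix of rank $r$ is written as $Z_{ij}=u_iv_j$, with row vectors $u_i$ and column vectors $v_j$ of length $r$.

**Lemma 2.1.** *Suppose that some entry is missing and that $Z\in\mathcal S$ is not flexible. Then $\operatorname{rank}Z=r$, and the following hold.*

*(a) For each row $i$, the vectors $v_j$ with $(i,j)\in\hat E$ span $\mathbb R^r$. The same holds with rows and columns exchanged.*

*(b) Let $x$ be a nonzero column vector and $y$ a nonzero row vector. The rows with $u_ix\ne0$ and the columns with $yv_j\ne0$ induce a connected subgraph $G(x,y)$ of the bipartite graph $\hat E$.*

*Proof.* If $\operatorname{rank}Z<r$, we can add $t$ to a missing entry. If (a) fails for row $i$, we can replace $u_i$ by $u_i+ty$, where $y\neq0$ annihilates the vectors in question. In both cases $Z$ is flexible.

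By (a), every component of $G(x,y)$ contains a row and a column. Suppose there are two components, and let $g=I+txy$. On the first component replace $u_i$ by $u_ig$ and $v_j$ by $g^{-1}v_j$. A sampled entry with exactly one end in this component has $u_ix=0$ or $yv_j=0$, so no sampled entry changes. An entry with its row in the first component and its column in the second changes by $t(u_ix)(yv_j)$. Thus $Z$ is flexible, a contradiction. ∎

### 2.1 Three subspaces

Let $K,H_1,\dots,H_k$ be subspaces of a real vector space $N$ of finite dimension. Put $K_a=K\cap H_a$ and
$$
\Omega(K)=\{K'\subseteq N:\ \dim K'=\dim K,\ \ \dim(K'\cap H_a)\ge\dim K_a\text{ for all }a\}.
$$
We call $K$ *movable* if $\Omega(K)$ contains a nonconstant family $K(t)$, for $t$ near $0$, that depends rationally on $t$ and has $K(0)=K$.

For $k=3$, let $\mathcal L$ be the following list of at most $21$ subspaces:

1. $\bigcap_{a\in S}H_a$ for $S\subseteq\{1,2,3\}$, where the empty intersection is $N$;
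2. $\sum_{a\in S}H_a$ for $S\subseteq\{1,2,3\}$, where the empty sum is $0$;
3. the sums of two or three of $H_1\cap H_2$, $H_1\cap H_3$, $H_2\cap H_3$;
4. the intersections of two or three of $H_1+H_2$, $H_1+H_3$, $H_2+H_3$.

**Lemma 2.2.** *Let $k=3$. If $K\in\mathcal L$, then $\Omega(K)=\{K\}$. If $K\notin\mathcal L$, then $K$ is movable.*

*Proof.* Passing to annihilators in $N^*$ preserves the definitions of $\Omega(K)$ and $\mathcal L$. For the first assertion it therefore suffices to treat items 1 and 3.

Let $K'\in\Omega(K)$. In item 1 we get $K'\subseteq H_a$ for all $a\in S$, so $K'=K$. In item 3, let $H_a\cap H_b$ be one of the summands. Then $K=K_a+K_b$, so
$$
\dim(K'\cap H_a\cap H_b)\ge\dim K_a+\dim K_b-\dim K=\dim(H_a\cap H_b).
$$
Thus $K'$ contains every summand, and $K'=K$.

Now suppose that $K$ is not movable and $0\neq K\neq N$. We claim that for every $S\subseteq\{1,2,3\}$,
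$$
K=\sum_{a\in S}K_a\qquad\text{or}\qquad K=\bigcap_{a\notin S}(K+H_a).\tag{2.1}
$$
Otherwise choose $K^-\subset K\subset K^+$, each of codimension one in the next, such that $K^-$ contains the sum and $K^+$ lies in the intersection. Any $K'$ strictly between $K^-$ and $K^+$ contains $K_a$ for $a\in S$, and satisfies $K'+H_a\subseteq K+H_a$ for $a\notin S$. So this whole pencil lies in $\Omega(K)$, a contradiction.

*Case 1: the set $J=\{a:K\subseteq H_a\}$ is nonempty.* Apply (2.1) to the complement of $J$. Either $K=\bigcap_{a\in J}H_a$, or after renumbering $J=\{1\}$ and $K=K_2+K_3$. In the second case, (2.1) for $S=\{2\}$ and $S=\{3\}$ shows that $K$ contains $H_1\cap H_3$ and $H_1\cap H_2$. Hence $K$ is their sum. In both cases $K\in\mathcal L$.

*Case 2: $K$ contains some $H_a$.* This is Case 1 for the annihilators.

*Case 3: neither holds.* For all $a\ne b$, (2.1) gives $K=K_a+K_b$ and $H_a\cap H_b\subseteq K$. Therefore
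$$
\sum_{a<b}(H_a\cap H_b)\ \subseteq\ K\ \subseteq\ \bigcap_{a<b}(H_a+H_b).
$$
Suppose both inclusions are strict. Take a vector of the right side outside $K$, and write it as $h_1+h_2$ with $h_a\in H_a$. We may assume $w_1:=h_1\notin K$. Since $w_1\in H_2+H_3$, there is $w_2\in H_2$ with $w_1+w_2\in H_3$.

The same argument for annihilators gives functionals $f_a$ with $f_a(H_a)=0$ and $f_1+f_2+f_3=0$, not all zero on $K$. Here $f_2(K_1)\neq0$. Otherwise $f_2$ would vanish on $K=K_1+K_2$, and then $f_1$ and $f_3$ would vanish on $K=K_1+K_3$.

The map $\varphi(x)=f_2(x)w_1-f_1(x)w_2$ sends each $H_a$ into itself, and $w_1\in\varphi(K)$. So $(I+t\varphi)K$ moves $K$, a contradiction. Hence one inclusion is an equality, and $K\in\mathcal L$. ∎

### 2.2 Three row blocks and three bicliques

Suppose that the incomplete rows form one, two or three nonempty blocks, and that the rows of block $a$ are sampled exactly on a set $J_a$ of columns. We use the following subspaces of $\mathbb R^n$.

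- $N$ is the null space of the complete rows.
- $F_a$ is the coordinate subspace of $J_a$.
- $H_a$ consists of the vectors of $N\cap F_a$ annihilated by the sampled part of block $a$.

For an absent block put $F_a=\mathbb R^n$ and $H_a=N$. All these spaces are computed from $z$.

**Theorem 2.3.** *In this situation there is exactly one completion if and only if some $K\in\mathcal L$ satisfies*
$$
\dim K=n-r,\qquad K\cap F_a\subseteq H_a,\qquad K+F_a=\mathbb R^n\qquad(a=1,2,3).\tag{2.2}
$$
*The completion is then found by solving $ZK=0$. If there is no such $K$, every completion is flexible.*

*Proof.* Call $K\subseteq N$ *admissible* if it satisfies the first two conditions of (2.2). A functional on $F_a$ extends to one that vanishes on $K$ exactly when it vanishes on $K\cap F_a$. So the admissible subspaces are the $(n-r)$-dimensional subspaces annihilated by some completion. If the third condition also holds, that completion is determined by $K$ and depends rationally on it.

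Let $K$ satisfy (2.2). Every admissible $K'$ has
$$
\dim(K'\cap H_a)=\dim(K'\cap F_a)\ge\dim F_a-r=\dim K_a .
$$
If $K\in\mathcal L$, Lemma 2.2 gives $K'=K$. So there is exactly one completion.

Conversely, let $Z$ be a completion that is not flexible. By Lemma 2.1, $K=\operatorname{Null}(Z)$ satisfies (2.2). Suppose $K\notin\mathcal L$, and take a family $K(t)$ from Lemma 2.2. For small $t$ we still have $K(t)+F_a=\mathbb R^n$. Hence $K(t)\cap F_a$ has dimension $\dim K_a$, and so it equals $K(t)\cap H_a$. Thus $K(t)$ satisfies (2.2), and the corresponding completions make $Z$ flexible. This is a contradiction. ∎

As an illustration, take the example of [23] in which the corner condition fails:
$$
\begin{bmatrix}?&6&5&3\\1&2&3&2\\3&4&2&?\end{bmatrix},\qquad r=2 .
$$
Here $H_1$ and $H_2$ are spanned by $(0,-1,6,-8)$ and $(-8,7,-2,0)$. The subspace $K=H_1+H_2$ satisfies (2.2), and it gives the missing entries $4$ and $1$.

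**Theorem 2.4.** *Suppose there are at most three bicliques. Then either there is exactly one completion, or every completion is flexible. In polynomial time one can decide which holds and, in the first case, compute the completion.*

The second alternative includes the case $\mathcal S=\emptyset$.

*Proof.* Call a row or column *private* if it meets only one biclique, and *shared* otherwise. Whenever no entry is missing, we only have to compute a rank. So assume at each step that some entry is missing.

Let $\alpha_a$ have both private rows and private columns, and suppose that some completion is not flexible. Then $\operatorname{rank}z[\alpha_a]=r$ by Lemma 2.1(a). We claim that the shared rows or the shared columns of $z[\alpha_a]$ already have rank $r$.

If not, choose $x\neq0$ annihilating the shared $u_i$ of $\alpha_a$, and $y\ne0$ annihilating its shared $v_j$. The graph $G(x,y)$ contains a private row of $\alpha_a$ and is connected. Hence it consists only of private rows and columns of $\alpha_a$. But some row or column lies outside $\alpha_a$. By Lemma 2.1(a) it has a neighbour in $G(x,y)$, which is impossible. This proves the claim.

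These rank conditions involve only $z$. If they fail, every completion is flexible. Suppose they hold, say for the shared rows. Then the private rows of $z[\alpha_a]$ are known linear combinations of its shared rows. In any completion the columns in $C_a$ span the column space, so the same combinations hold for the entire rows. Deleting the private rows of $\alpha_a$ therefore gives a bijection of completion sets that is linear in both directions.

After at most three such steps, no biclique has both private rows and private columns. By transposing, we may assume that at most one biclique has private columns. A shared row and a shared column always lie in a common biclique, because there are at most three bicliques.

If there are no private columns, all incomplete rows are private, and they form at most three blocks. If only $\alpha_3$ has private columns, then it has no private rows. An incomplete row is then private to $\alpha_1$, private to $\alpha_2$, or shared by exactly $\alpha_1$ and $\alpha_2$. In both cases Theorem 2.3 applies. ∎

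## 3 Graph representation of the overlaps

### 3.1 Cut vertices and graphs without long cycles

Let $c$ be a cut vertex of $\Gamma$. Write $\Gamma$ as the union of two smaller connected subgraphs that meet only in $c$. Let $\mathcal S'$ and $\mathcal S''$ be the completion sets of the corresponding subproblems.

**Lemma 3.1.** *(a) If some entry is missing and some completion is not flexible, then $\operatorname{rank}z[\alpha_c]=r$.*

*(b) If $\operatorname{rank}z[\alpha_c]=r$, then restriction is a bijection $\mathcal S\to\mathcal S'\times\mathcal S''$ with a polynomial inverse.*

*Proof.* (a) Suppose that $x\ne0$ and $u_ix=0$ for all $i\in R_c$. Take any $y\ne0$. By Lemma 2.1(a), every component of $\Gamma-c$ has a biclique containing a row of $G(x,y)$. No edge of $G(x,y)$ lies in $\alpha_c$, so a path in $G(x,y)$ gives a walk in $\Gamma-c$. This contradicts Lemma 2.1(b). Hence the $u_i$ with $i\in R_c$ span, and by symmetry so do the $v_j$ with $j\in C_c$.

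(b) This is the Schur complement gluing used in [23]. The two subproblems share exactly the rows and columns of $Q=z[\alpha_c]$. A fixed rank factorization of $Q$ extends uniquely to any $Z'\in\mathcal S'$ and to any $Z''\in\mathcal S''$. So exactly one matrix of rank $r$ contains both. Its remaining entries are read from $Z'[\,\cdot\,,C_c]\,Q^\dagger Z''[R_c,\,\cdot\,]$ and from the same product with $Z'$ and $Z''$ exchanged. ∎

**Theorem 3.2.** *The conclusions of Theorem 2.4 hold whenever $\Gamma$ has type I.*

*Proof.* We may assume that some entry is missing. If the biclique at some cut vertex does not have rank $r$, every completion is flexible. Otherwise $\mathcal S$ is the product of the completion sets of the biconnected components, and Theorem 2.4 applies to each factor.

Either every factor is a point, or some factor has only flexible points, and then so does $\mathcal S$. In the first case each entry of the completion is a product of matrices along a path in the tree of components. It can therefore be computed in polynomial time. ∎

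### 3.2 Transition matrices and minors

A *transition system* on a connected graph with a root $0$ assigns to each edge $e$ a space $U_e$ of row vectors and a space $V_e$ of column vectors, all of length $r$. A *solution* is a family of invertible $r\times r$ matrices $g_a$ with $g_0=I$ such that, for each edge $e=ab$,
$$
ug_a=ug_b\quad(u\in U_e),\qquad g_a^{-1}v=g_b^{-1}v\quad(v\in V_e).\tag{3.1}
$$

**Lemma 3.3.** *(a) Suppose that all bicliques have rank $r$, and let $(u_iv_j)$ be a completion. Let $U_e$ and $V_e$ be spanned by the $u_i$ and $v_j$ shared along $e$. Then*
$$
Z'_{ij}=u_ig_ag_b^{-1}v_j\qquad(i\in R_a,\ j\in C_b)
$$
*defines a bijection from the solutions onto $\mathcal S$, and its inverse is linear.*

*(b) For every transition system on a connected minor of $\Gamma$, one can construct data and a completion as in (a), with overlap graph exactly $\Gamma$ and with the same solutions. The construction takes polynomial time.*

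*Proof.* (a) A rank factorization of a completion $Z'$ restricts to a rank factorization of $z[\alpha_a]$. On $\alpha_a$ it therefore equals $(u_ig_a,\ g_a^{-1}v_j)$ for a unique invertible $g_a$. Exactly one factorization of $Z'$ has $g_0=I$. The equations (3.1) say that these expressions agree on shared rows and columns. Finally, $g_a$ is a linear function of $Z'[R_a,C_0]$.

(b) Partition the vertices of $\Gamma$ into connected branch sets for the minor, and take the root in the branch set of the root. Place the given spaces on one representative of each edge of the minor. On edges inside a branch set let $U_e$ be the whole space, which forces $g_a=g_b$. Let all other spaces be zero.

Give each vertex $r$ private rows and $r$ private columns, carrying the standard basis vectors. For each edge $e$, add rows and columns shared by exactly its two ends. They carry bases of $U_e$ and $V_e$, together with one zero row. Sampling the matrix $(u_iv_j)$ on these bicliques gives the required data. ∎

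## 4 Cycles of four bicliques

### 4.1 Local uniqueness does not imply global uniqueness

An *exact cover* of a nonempty finite set by an indexed family of nonempty subsets is a subfamily that partitions it. Deciding whether one exists is NP-complete [11].

**Theorem 4.1.** *Let $\Gamma$ have type II or III. From an exact cover instance one can construct, in polynomial time, data with overlap graph $\Gamma$ and one completion, such that all bicliques have rank $r$ and*
$$
|\mathcal S|=1+\#\{\text{exact covers}\}.
$$
*In particular every positive integer occurs as $|\mathcal S|$, and global uniqueness is coNP-hard.*

*Proof.* By Lemma 3.3 it suffices to treat $\Gamma=\mathsf C_4$.

*Step 1: principal minors.* Let the subsets be $W_1,\dots,W_s$. Take an index $(w,0)$ for each element $w$, and an index $(w,l)$ whenever $w\in W_l$. Let $p$ be the number of indices. We define two $p\times p$ matrices.

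Let $A$ be a permutation matrix whose cycles are the classes of indices with a common second coordinate. A principal submatrix $A[J]$ is nonsingular exactly when $J$ is a union of these classes.

Let $B$ be the adjacency matrix of the disjoint stars that join $(w,0)$ to all $(w,l)$ with $l\geq1$. Then $B[J]$ is nonsingular exactly when $J$ meets each star either in nothing, or in its centre and one leaf.

So the sets $J$ for which both are nonsingular are $J=\emptyset$ and one set for each exact cover.

*Step 2: the data.* Let $D=\operatorname{diag}(2,3,\dots,2p+1)$. For $x,y\in\mathbb R^{2p}$ put
$$
L_1(x,y)=x,\quad L_2(x,y)=y,\quad L_3(x,y)=x+y,\quad L_4(x,y)=Dx+y .
$$
Define the $p\times2p$ matrices
$$
P_1=P_2=[\,I\ \ I\,],\qquad P_3=[\,I\ \ \varepsilon A\,],\qquad P_4=[\,I\ \ \varepsilon B\,].
$$
Let $\Phi$ be the $4p\times4p$ matrix with block rows $P_aL_a$. For $\varepsilon=0$ it is invertible: on a null vector, the last two block rows force the first halves of $x$ and $y$ to vanish, and the first two then force the rest. As $\det\Phi$ has degree at most $2p$ in $\varepsilon$, we can fix $\varepsilon\in\{1,\dots,2p+1\}$ with $\Phi$ invertible.

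For $X_a\in\mathbb R^{2p\times p}$, let $M(X)$ be the matrix with block rows $(I-X_aP_a)L_a\Phi^{-1}$. Since $P_aL_a\Phi^{-1}$ is the projection onto the $a$-th block of $p$ coordinates, $M(X)$ has the form
$$
\begin{bmatrix}?&*&*&*\\ *&?&*&*\\ *&*&?&*\\ *&*&*&?\end{bmatrix},
$$
with fixed off-diagonal blocks and arbitrary diagonal blocks. Put $r=2p$.

Let $\alpha_a$ consist of the row blocks $a,a+1$ and the column blocks $a+2,a+3$, modulo $4$. These bicliques cover the fixed blocks and have overlap graph $\mathsf C_4$. Each has $2p$ independent columns, because $L_a$ and $L_{a+1}$ have no common nonzero null vector.

*Step 3: the completions.* Let $S_a=\operatorname{Null}(I-X_aP_a)$. It lies in $\operatorname{Range}(X_a)$, so $\dim S_a\le p$. The null space of $M(X)$ is isomorphic to
$$
\{(x,y)\in S_1\times S_2:\ x+y\in S_3,\ Dx+y\in S_4\}.
$$
This has dimension at least $2p$ exactly when all $S_a$ equal one $D$-invariant subspace $S$ of dimension $p$. In that case each $P_a$ is invertible on $S$, and $X_a=(P_a|_S)^{-1}$. Conversely, every $D$-invariant $S$ on which all $P_a$ are invertible gives a completion in this way.

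The $D$-invariant subspaces are the coordinate subspaces. The map $P_1$ is invertible on such a subspace exactly when it contains one of $e_i,e_{p+i}$, and not both, for each $i\le p$. Let $J=\{i:e_{p+i}\in S\}$. Then $P_3$ and $P_4$ are invertible on $S$ exactly when $A[J]$ and $B[J]$ are nonsingular.

Step 1 now gives the count, and $J=\emptyset$ gives an explicit completion. One element with $s\geq0$ copies of its singleton gives $|\mathcal S|=s+1$. ∎

### 4.2 Local uniqueness can still be decided

We recall the theory of four subspaces. A *representation* $\mathbf X$ consists of finite-dimensional spaces $X_0,\dots,X_4$ and maps $X_a\to X_0$ for $a=1,\dots,4$. If $\mathbf X$ and $\mathbf Y$ have dimension vectors $x$ and $y$, then
$$
\dim\operatorname{Hom}(\mathbf X,\mathbf Y)-\dim\operatorname{Ext}^1(\mathbf X,\mathbf Y)=\langle x,y\rangle:=x_0y_0+\sum_{a=1}^4x_a(y_a-y_0).
$$
Thus $\langle x,x\rangle=\sum_{a=1}^4(x_a-x_0/2)^2$, which vanishes only on multiples of $\delta=(2;1,1,1,1)$. The *defect* is $\partial\mathbf X=\langle\delta,x\rangle=-\langle x,\delta\rangle$.

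A representation is *preprojective*, *regular* or *preinjective* if all its indecomposable summands have negative, zero or positive defect, respectively. A *brick* is a nonzero representation whose only endomorphisms are scalars. We use the following facts over $\mathbb C$ [3, 5, 7].

- **(F1)** There are no nonzero maps from preinjective to regular or preprojective representations, or from regular to preprojective ones. Indecomposables of nonzero defect are bricks without self-extensions.
- **(F2)** The regular representations form an abelian subcategory. It is a direct sum of subcategories called *tubes*. The simple objects of each tube have linearly independent dimension vectors.
- **(F3)** The bricks without self-extensions form finitely many series, given by explicit matrices with entries $0,\pm1$. Every other brick $\mathbf B$ consists of four lines in a plane, at least three of them distinct, and has $\dim\operatorname{Ext}^1(\mathbf B,\mathbf B)=1$. Apart from finitely many rational ones, these are the bricks $\mathbf B_\lambda$ of four distinct lines with cross ratio $\lambda$. There are no nonzero maps or extensions between different $\mathbf B_\lambda$.

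**Lemma 4.2.** *Let $k=4$. If $K$ is not isolated in $\Omega(K)$, then $K$ is movable. For rational subspaces one can decide in polynomial time whether $K$ is isolated.*

*Proof.* Consider the representations $\mathbf N=(N;H_a)$, $\mathbf K=(K;K_a)$ and $\mathbf C=\mathbf N/\mathbf K$. Given maps $f:\mathbf K\to\mathbf B$ and $g:\mathbf B\to\mathbf C$, pull the extension $0\to\mathbf K\to\mathbf N\to\mathbf C\to0$ back along $g$ and push it out along $f$. This gives a class $\beta(f,g)\in\operatorname{Ext}^1(\mathbf B,\mathbf B)$, which is bilinear in $f$ and $g$. Call the pair *good* if $gf\ne0$ and $\beta(f,g)=0$.

*Step 1: a real good pair moves $K$.* Let $0\to\mathbf K\to\mathbf E\xrightarrow{\rho}\mathbf B\to0$ be the pullback, with its natural map $\sigma:\mathbf E\to\mathbf N$. The condition $\beta(f,g)=0$ means that $f$ extends to a map $F:\mathbf E\to\mathbf B$. For small $t$,
$$
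\mathbf K(t)=\sigma\big(\ker(\rho-tF)\big)
$$
is a subrepresentation with the dimension vector of $\mathbf K$. It depends rationally on $t$, equals $\mathbf K$ at $t=0$, and has derivative $gf\neq0$ there. Its central space $K(t)$ lies in $\Omega(K)$. This space is not constant, because $K(t)=K$ forces $\mathbf K(t)=\mathbf K$.

*Step 2: if $K$ is not isolated, some complex brick that is a subquotient of $\mathbf N$ has a good pair.* We work over $\mathbb C$. Fix a decomposition $\mathbf N=\mathbf I\oplus\mathbf R\oplus\mathbf P$ into preinjective, regular and preprojective parts. Split $\mathbf R=\bigoplus_\tau\mathbf R_\tau$ according to tubes.

Take $K'\in\Omega(K)\setminus\{K\}$ close to $K$. By semicontinuity, $\mathbf K'=(K';K'\cap H_a)$ has the dimension vector of $\mathbf K$. Hence
$$
\mathbf X=\mathbf K/(\mathbf K\cap\mathbf K')\qquad\text{and}\qquad\mathbf Y=\mathbf K'/(\mathbf K\cap\mathbf K')\subseteq\mathbf C
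$$
have the same dimension vector $x\ne0$.

Suppose that $\operatorname{Hom}(\mathbf X,\mathbf Y)\ne0$. The image $\mathbf B$ of a nonzero map of least rank is a brick. The maps $f:\mathbf K\to\mathbf X\to\mathbf B$ and $g:\mathbf B\to\mathbf Y\to\mathbf C$ form a good pair, since $f$ extends to $\mathbf K+\mathbf K'$ by zero on $\mathbf K'$.

Suppose instead that $\operatorname{Hom}(\mathbf X,\mathbf Y)=0$. Then $\langle x,x\rangle\le0$, so $x$ is a positive multiple of $\delta$.

- If $\mathbf K$ has an indecomposable preprojective summand $\mathbf B$, the form $\langle\cdot,\cdot\rangle$ gives a nonzero map $g:\mathbf B\to\mathbf Y$. Let $f$ be the projection onto $\mathbf B$.
- If $\mathbf C$ has an indecomposable preinjective summand $\mathbf B$, the form gives a nonzero map $f:\mathbf K\to\mathbf X\to\mathbf B$. Let $g$ be the inclusion of $\mathbf B$.

Both pairs are good by (F1). We show that one of these two cases must occur.

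If neither occurs, (F1) gives $\mathbf I\subseteq\mathbf K\subseteq\mathbf I\oplus\mathbf R$, with $\mathbf K\cap\mathbf R$ regular. Therefore $\partial\mathbf K'=\partial\mathbf K=\partial\mathbf I$. Now $\mathbf K'$ has a filtration whose factors are subrepresentations of $\mathbf I$, $\mathbf R$ and $\mathbf P$. By (F1) their defects are at most $\partial\mathbf I$, $0$ and $0$. Equality forces the first factor to be $\mathbf I$, the second to be regular, and the third to vanish. So
$$
\mathbf K'=\mathbf I\oplus\bigoplus_\tau(\mathbf K'\cap\mathbf R_\tau),
$$
and the same holds for $\mathbf K$.

As $K'$ is close to $K$, the dimension vector of $\mathbf K'\cap\mathbf R_\tau$ is at most that of $\mathbf K\cap\mathbf R_\tau$. The totals agree, so equality holds for every $\tau$. By (F2), $\mathbf X$ and $\mathbf Y$ are regular and have the same regular composition factors.

Since $x$ is a multiple of $\delta$, the spaces $\operatorname{Hom}(\mathbf X,\mathbf T)$ and $\operatorname{Ext}^1(\mathbf X,\mathbf T)$ have equal dimension for every regular $\mathbf T$. For a simple regular $\mathbf T\subseteq\mathbf Y$ both therefore vanish, and so $\operatorname{Hom}(\mathbf X,\mathbf Y/\mathbf T)=0$. By induction, $\mathbf X$ has no nonzero map to any regular composition factor of $\mathbf Y$. But these are also the factors of $\mathbf X$, a contradiction.

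*Step 3: testing a brick.* By (F3) we may regard $\beta$ as a scalar bilinear form, possibly zero. Over any field, a bilinear form that vanishes wherever $\beta$ does is a multiple of $\beta$. So a good pair exists exactly when some coordinate of the bilinear map $(f,g)\mapsto gf$ is not a multiple of $\beta$. This is a linear algebra test, and its outcome does not change under field extension.

Consequently, a real brick with a complex good pair has a real good pair. If $\lambda$ is not real, a good pair for $\mathbf B_\lambda$ and its conjugate give a real pair for $\mathbf B_\lambda\oplus\mathbf B_{\bar\lambda}$. Its class $\beta$ vanishes by (F3). Its composite $gf+\overline{gf}$ is nonzero after replacing $f$ by $\sqrt{-1}\,f$ if necessary. With Steps 1 and 2, this proves the first assertion. It also shows that $K$ is isolated exactly when no brick of dimension at most that of $\mathbf N$ has a good pair.

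Apart from the $\mathbf B_\lambda$, there are polynomially many such bricks, and they are rational. For $\mathbf B_\lambda$ we run the test over $\mathbb Q(\lambda)$. It consists of a bounded number of Gaussian eliminations. Its outcome is valid except at the zeros and poles of the pivots, which have polynomial size. We factor their numerators and denominators in polynomial time [6], and repeat the test over $\mathbb Q[\lambda]/(h)$ for each irreducible factor $h$. ∎

**Theorem 4.3.** *Let $\Gamma$ have type II, and let all bicliques have rank $r$. Then each completion is locally unique or flexible. Given a rational completion, one can decide in polynomial time which holds.*

*Proof.* By Lemma 3.1(b) and Theorem 2.4, we may assume that $\Gamma$ has vertices $0,1,2,3$, where $2$ and $3$ are adjacent to $0$ and $1$ but not to each other. We use Lemma 3.3(a) at the given completion and put $g=g_1$. For $c\in\{2,3\}$, the equations involving $h=g_c$ are
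$$
uh=u\ \ (u\in U_{0c}),\qquad uh=ug\ \ (u\in U_{1c}),
$$
$$
h^{-1}v=v\ \ (v\in V_{0c}),\qquad h^{-1}v=g^{-1}v\ \ (v\in V_{1c}).
$$

Suppose that both $U_{0c}+U_{1c}$ and $V_{0c}+V_{1c}$ are proper subspaces, and choose nonzero $x$ and $y$ annihilating them. Then $h=I+txy$, with all other $g_a=I$, shows that the completion is flexible.

Suppose that $U_{0c}+U_{1c}$ is the whole space. The first two equations are solvable exactly when $g$ fixes each vector of $U_{0c}\cap U_{1c}$. They then determine $h$ as an affine function of $g$, and $h$ is invertible for $g$ near $I$. The other two equations become
$$
U_{1c}(g-I)V_{0c}=0,\qquad U_{0c}(g^{-1}-I)V_{1c}=0.\tag{4.1}
$$
If instead $V_{0c}+V_{1c}$ is the whole space, the same argument for $h^{-1}$ gives (4.1) and requires $g$ to fix each vector of $V_{0c}\cap V_{1c}$.

Near the given completion, the system is thus equivalent to the four conditions (4.1) together with conditions $U(g-I)=0$ and $(g-I)V=0$. Here $U$ and $V$ are known spaces, which include $U_{01}$ and $V_{01}$ if the edge $01$ is present.

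Let $K(g)=\{(w,gw)\}\subseteq\mathbb R^{2r}$. The first condition in (4.1) says that $\dim(K(g)\cap H)\ge\dim V_{0c}$, where
$$
H=\{(w,w'):\ w\in V_{0c},\ U_{1c}(w-w')=0\}.
$$
Equality holds at $g=I$. The second condition has the same form, with the roles of $w$ and $w'$ exchanged. The remaining conditions say that $K^-\subseteq K(g)\subseteq K^+$, where
$$
K^-=\{(v,v):v\in V\},\qquad K^+=\{(w,w'):U(w-w')=0\}.
$$

Pass to $N=K^+/K^-$, and replace each of the four spaces $H$ by the image of $H\cap K^+$. This lowers the intersection dimension by the constant $\dim(K^-\cap H)$. We obtain mutually inverse rational maps between a neighbourhood of the completion in $\mathcal S$ and a neighbourhood of $K=K(I)/K^-$ in $\Omega(K)$. Lemma 4.2 finishes the proof. ∎

## 5 More overlaps and the classification

### 5.1 Algebraic sets as Riccati equations

By translating and adding variables for monomials, every nonempty real algebraic set is isomorphic to one of the form
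$$
\mathcal V=\{x\in\mathbb R^d:\ (x,xx^T)\in E_*\},\tag{5.1}
$$
where $E_*\subseteq\mathbb R^d\times\mathbb R^{d\times d}$ is a linear subspace. Here an isomorphism is a polynomial map with a polynomial inverse.

Let $E=E_*\oplus E_0\oplus\dots\oplus E_d$, where $E_i=\mathbb R^d$. Let $E'$ have the basis $\epsilon_*,\epsilon_0,\dots,\epsilon_d$. We define five linear maps.

- $D$ on $E$ and $D'$ on $E'$ multiply $E_s$ and $\epsilon_s$ by the same scalar. These scalars are distinct and nonzero.
- $T$ on $E$ sends $(x,M)\in E_*$ to $(0;x,Me_1,\dots,Me_d)$, and sends $y\in E_0$ to $(0;0,y,\dots,y)$.
- $T'$ on $E'$ sends $\epsilon_*$ to $\epsilon_0$, and sends $\epsilon_0$ to $\epsilon_1+\dots+\epsilon_d$.
- $Q:E\to E'$ sends $(x,M)\in E_*$ to $-\sum_{i=1}^dx_i\epsilon_i$.

The maps $T$, $T'$ and $Q$ vanish on the summands not mentioned.

**Lemma 5.1.** *The set of linear maps $Y:E'\to E$ with*
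$$
YD'=DY,\qquad YT'-YQY=TY\tag{5.2}
$$
*is isomorphic to $\mathcal V$, and $Y=0$ corresponds to $x=0$.*

*Proof.* The first equation says that $y_s=Y\epsilon_s$ lies in $E_s$. Write $y_*=(x,M)$. On $\epsilon_*$, the second equation gives $y_0=x$ and $Me_i=x_iy_i$. On $\epsilon_0$ it gives $y_i=y_0$. On the other basis vectors it is trivial. So (5.2) says exactly that $y_0=\dots=y_d=x$ and $y_*=(x,xx^T)\in E_*$. ∎

### 5.2 The three minors

**Theorem 5.2.** *Let $\Gamma$ have type III. For every nonempty real algebraic set $\mathcal V$, there are data with overlap graph $\Gamma$ and all bicliques of rank $r$ such that $\mathcal S$ is isomorphic to $\mathcal V$. If $\mathcal V$ is given by rational quadratic equations that vanish at the origin, then the data and the completion corresponding to the origin can be computed in polynomial time.*

*Proof.* By Lemmas 3.3 and 5.1, it suffices to express (5.2) as a transition system on each of $\mathsf C_5$, $\mathsf K_4$ and $\mathsf K_{2,3}$.

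*Step 1: subspaces on the edges.* Let $B=E^3$. Write $[1]=E\times0\times0$, $[12]=E\times E\times0$, and so on. Put
$$
\Delta=\{(y,y,y):y\in E\},\qquad\Lambda=\{(y,Dy,Ty):y\in E\}.
$$
Assign a subspace $B_e\subseteq B$ to each edge as follows.

| Graph | Edges $e$ | Subspaces $B_e$, in the same order |
|---|---|---|
| $\mathsf C_5$ | $01,\ 12,\ 23,\ 34,\ 40$ | $[12],\ \Delta,\ [23],\ \Lambda,\ [13]$ |
| $\mathsf K_4$ | $01,\ 02,\ 03,\ 12,\ 13,\ 23$ | $[1],\ [2],\ [3],\ \Delta,\ [2],\ \Lambda$ |
| $\mathsf K_{2,3}$ | $01,\ 02,\ 03,\ 14,\ 24,\ 34$ | $[23],\ [13],\ [12],\ \Lambda,\ [2],\ \Delta$ |

Define $B'=(E')^3$ and its subspaces $B'_e$ in the same way, using $D'$ and $T'$.

The maps $D$ and $I-T$ are invertible. It follows from the table that $B=\bigoplus_{e\ni a}B_e$ at every vertex $a\ne0$. Let $A$ be the external direct sum of the $B_e$ over the edges not containing $0$. Put $X_0=0$. For $a\neq0$, define $X_a:B\to A$ on each summand $B_e$ with $e\ni a$: it is zero if $0\in e$, and otherwise it is the identity onto the copy of $B_e$ in $A$.

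*Step 2: two properties of the maps $X_a$.* We claim the following.

(i) For each edge $e=ab$, we have $\operatorname{Null}(X_a-X_b)=B_e$.

(ii) Suppose that vectors $w_a\in A$ satisfy $w_0=0$ and $w_a-w_b\in\operatorname{Range}(X_a-X_b)$ for all edges $ab$. Then there is a unique $\eta\in B$ with $w_a=X_a\eta$ for all $a$.

Property (i) is clear for edges at $0$. For any other edge $e=ab$, the ranges of $X_a$ and $X_b$ meet in the copy of $B_e$. Their null spaces meet in zero by the table. If $X_a\eta=X_b\eta$ is the copy of $\zeta\in B_e$, then $\eta-\zeta$ lies in both null spaces. This proves (i), and also the uniqueness in (ii).

For such an edge we also have
$$
\operatorname{Range}(X_b)\cap\operatorname{Range}(X_b-X_a)\subseteq X_b(\operatorname{Null}X_a).\tag{5.3}
$$
Indeed, if $(X_b-X_a)\eta$ lies in $\operatorname{Range}(X_b)$, then so does $X_a\eta$. Hence $\eta\in B_e+\operatorname{Null}X_a$.

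For existence in (ii), note first that $w_a\in\operatorname{Range}(X_a)$ for all $a$. This is immediate for neighbours of $0$. In $\mathsf K_{2,3}$ the map $X_4$ is onto. In $\mathsf C_5$ we use $\operatorname{Range}(X_1)\subseteq\operatorname{Range}(X_2)$ and $\operatorname{Range}(X_4)\subseteq\operatorname{Range}(X_3)$. We now subtract families $(X_a\eta)$ until all $w_a$ vanish.

- In $\mathsf C_5$, make $w_2=0$. As $X_2$ and $X_3$ are injective, (5.3) gives $w_1=w_3=0$, and then $w_4=0$.
- In $\mathsf K_{2,3}$, make $w_4=0$. As $X_4$ is injective, (5.3) gives $w_1=w_2=w_3=0$.
- In $\mathsf K_4$, make $w_1=0$. By (5.3), some $\eta\in[1]$ also makes $w_2=0$. Then $w_3\in X_3[1]\cap X_3[2]$, which is zero because $\operatorname{Null}X_3=[3]$.

*Step 3: the transition system.* Define $\Theta:A\to B'$ by $\Theta(y,Dy,Ty)=(0,0,Qy)$ on the summand $\Lambda$, and by zero on the other summands. Identify $\mathbb R^r$ with $A\oplus B'$, and put $\iota(w)=(w,\Theta w)$ and $\pi(w,\xi)=\xi$. Then $\iota$ is injective, $\pi$ is surjective, and $\pi\iota=\Theta$. For $e=ab$, let
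$$
U_e=\text{the annihilator of }\iota\big(\operatorname{Range}(X_a-X_b)\big),\qquad V_e=\pi^{-1}(B'_e).
$$

Consider a solution. As the graph is connected, each $g_a-I$ vanishes on $\operatorname{Null}\pi$ and has range in $\iota(A)$. By (ii), the row equations in (3.1) then say exactly that
$$
g_a=I+\iota X_a\varphi\pi\tag{5.4}
$$
for one linear map $\varphi:B'\to B$, which is unique.

Put $M_a=I+\Theta X_a\varphi$. Then $\pi g_a=M_a\pi$, and $g_a$ is invertible exactly when $M_a$ is. The column equation on $e=ab$ is $(g_a-g_b)g_b^{-1}V_e=0$. By (i) it is equivalent to $\varphi M_b^{-1}B'_e\subseteq B_e$. This in turn says:
$$
\text{for each }\xi\in B'_e\text{ there is }\zeta\in B_e\text{ with }\varphi(\xi-\Theta X_b\zeta)=\zeta.\tag{5.5}
$$

On every edge except the one carrying $\Lambda$, we have $\Theta X_b\zeta=0$. There (5.5) says that $\varphi B'_e\subseteq B_e$. In each row of the table, the coordinate subspaces force $\varphi$ to be block diagonal, and $\Delta$ forces its blocks to be equal. So these edges say exactly that $\varphi=\operatorname{diag}(Y,Y,Y)$ for some $Y:E'\to E$.

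On the remaining edge put $\xi=(s,D's,T's)$ and $\zeta=(y,Dy,Ty)$. Then (5.5) reads
$$
Ys=y,\qquad YD's=Dy,\qquad YT's-YQy=Ty .
$$
This is (5.2).

*Step 4: invertibility.* It remains to check that every solution of (5.2) gives invertible matrices in (5.4). Give level $0$ to the index $*$, level $1$ to the index $0$, and level $2$ to the indices $1,\dots,d$. The sums of the summands of level at least $j$ filter $E$ and $E'$. They also filter $B$, $B'$ and $A$, where each $B_e$ is identified with $E$ or $E^2$ by its parametrization.

The maps $D$, $T$ and $Y$ preserve these filtrations. So do the $X_a$, because the inverse of an automorphism that preserves a filtration also preserves it. The map $\Theta$ strictly raises the level. Hence $(\Theta X_a\varphi)^3=0$.

Every $g_a$ is therefore unipotent, and $g_a^{-1}$ is a polynomial in $Y$. So the bijection between $\mathcal V$ and $\mathcal S$ is polynomial in both directions. For rational input, the construction is rational linear algebra of polynomial size. ∎

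We can now state the classification. The class $\forall\mathbb R$ consists of the complements of the problems that reduce to the existential theory of the reals.

**Theorem 5.3.** *Let $\Gamma$ be a connected graph, and consider data with overlap graph $\Gamma$.*

1. *If $\Gamma$ has type I, every completion is globally unique or flexible. Uniqueness can be decided, and the unique completion found, in polynomial time from the data alone.*
2. *If $\Gamma$ has type II and all bicliques have rank $r$, every completion is locally unique or flexible, and local uniqueness of a given completion can be decided in polynomial time. Among such data, every positive integer occurs as the number of completions, and global uniqueness of a given completion is coNP-hard.*
3. *If $\Gamma$ has type III, every nonempty real algebraic set is isomorphic to the completion set of data whose bicliques all have rank $r$. For a given completion of such data, local uniqueness is coNP-hard and global uniqueness is $\forall\mathbb R$-complete.*

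*The algorithms are uniform in $\Gamma$, and the hardness results hold for each fixed $\Gamma$.*

*Proof.* Parts 1 and 2 are Theorems 3.2, 4.1 and 4.3. The first assertion of part 3 is Theorem 5.2.

For local uniqueness, apply Theorem 5.2 to the equations $x_i^2=x_1^2$ and $\sum_ic_ix_i=0$. The origin is isolated exactly when the integers $c_i$ cannot be split into two parts with equal sums. This is coNP-hard [11].

Global uniqueness clearly lies in $\forall\mathbb R$. Solvability of a system of quadratic equations $f_l(x)=0$ is complete for the existential theory of the reals [18]. Given such a system, apply Theorem 5.2 to
$$
t^2=t,\qquad(1-t)x_i=0,\qquad f_l(x)=(1-t)f_l(0).
$$
Its solutions are the origin and the points $(x,1)$ with all $f_l(x)=0$. So the completion is globally unique exactly when the original system has no solution. ∎

The three types also differ without any complexity assumption. Types II and III allow exactly two completions, which type I does not. Type III allows $\mathcal S$ to be a smooth real cubic curve of genus one. The points of such a curve are neither isolated nor flexible, which part 2 rules out.

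## 6 Conclusion

The alternative between one completion and infinitely many, found in [23] for staircases, holds for all data exactly when the overlap graph has no cycle of length at least four. In that case uniqueness reduces to rank tests and a list of $21$ subspaces. One four-cycle makes global uniqueness coNP-hard. One of the minors $\mathsf C_5$, $\mathsf K_4$ and $\mathsf K_{2,3}$ makes the problem as general as solving polynomial equations.

The classification concerns all data with a given overlap graph, so a particular pattern may be easier than its type. We leave open whether Theorem 4.3 holds when some bicliques have rank below $r$, and what the corresponding classification is for positive semidefinite completion.
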